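# The Limiting Distribution of the Regret in Outcome Weighted Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Outcome weighted learning estimates an individualized treatment rule with a weighted support vector machine. Zhao, Zeng, Rush & Kosorok (2012) asked for the limiting distribution of its regret, the value lost relative to the optimal rule, and for corresponding sample size formulas. We derive both for the hinge loss and the Gaussian kernel, with vanishing bandwidth and penalty. With $d\ge2$ covariates and a regular decision boundary, the regret is asymptotically normal however small the polynomial order of the penalty. Apart from one critical order of the penalty, the admissible bandwidths include $n^{-1/(d+4)}$. There the mean regret is $n^{-4/(d+4)+o(1)}$ and its standard deviation is $n^{-(d+7)/(2d+8)+o(1)}$. Under light regularization, the fitted function crosses the boundary along a universal curve, the extremal function of Beurling and Vaaler. Under moderate regularization, we obtain the asymptotic mean and variance in closed form, and a sample size that attains a target regret with prescribed probability.

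**Keywords:** Individualized Treatment Rule; Weighted Support Vector Machine; Central Limit Theorem; Excess Risk; Sample Size; Band-Limited Function

## 1. INTRODUCTION

A trial designed to personalize treatment is run once, and the rule learned from it is applied to future patients. Investigators therefore need to know how far the value of that particular rule is likely to fall below the best possible value, and how many subjects will make the shortfall acceptable. Zhao, Zeng, Rush & Kosorok (2012) introduced outcome weighted learning (OWL) and bounded this shortfall, which we call the regret. In their Section 6 they posed the problem of finding its limiting distribution and using it to size trials.

One line of work gives upper bounds on the regret of OWL or the excess risk of the support vector machine (SVM) (Steinwart & Scovel 2007; Hamm & Steinwart 2021; Wang 2026). Such bounds do not describe fluctuations. Distribution theory is available for the linear SVM (Koo et al. 2008), and for smooth losses with a fixed kernel and a penalty that does not vanish (Hable 2012). In those settings the limiting rule need not be optimal. Laber & Murphy (2011) and Luedtke & van der Laan (2016) construct confidence intervals for a test error and for the optimal value. Laber et al. (2016) and Azriel, Rinott & Posch (2021) design trials under regression models. Closest to our results, Hall & Kang (2005) expand the mean excess risk of kernel plug-in classifiers, and Mason & Polonik (2009) prove a central limit theorem for plug-in density level sets. Both threshold an explicit average of independent terms. The OWL estimator instead solves a nonsmooth optimization problem whose strong convexity degenerates as $n$ grows.

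In this paper, we prove a central limit theorem for the regret of OWL without linearizing the estimator. There are two main ingredients. The first locates the estimated boundary to well within one bandwidth, even when the penalty provides almost no stability. The second bounds the variance of the regret from below, using the fact that translating the data translates the fitted rule. The results also cover the excess misclassification risk of the ordinary Gaussian SVM.

Section 2 describes the estimator. Section 3 states the results on the boundary and the limiting distribution, and Section 4 gives the sample size formula. Section 5 discusses the cases that remain open. Proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1 Individualized Treatment Rules and Regret

We observe $n$ independent copies of $(X,A,R)$. The covariates $X$ have density $p$ on $\mathcal X=[-1,1]^d$. The treatment $A\in\{-1,1\}$ is randomized with probabilities $\pi_{1},\pi_{-1}>0$, and the reward $R\ge0$ is bounded. Put
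$$Y=AR/\pi_A,\qquad \mu_\pm(x)=E(Y^\pm\mid X=x),\qquad g=p\,(\mu_+-\mu_-),$$
where $Y^\pm$ are the positive and negative parts of $Y$. Thus $\mu_\pm(x)=E(R\mid X=x,A=\pm1)$.

The value $\mathcal V(\mathcal D)$ of a rule $\mathcal D$ is the mean reward when it is followed. The optimal rule $\mathcal D^*$ gives treatment 1 where $g>0$. If $\hat{\mathcal D}_n$ gives treatment 1 where $\hat f>0$, its regret is
$$\rho_n=\mathcal V(\mathcal D^*)-\mathcal V(\hat{\mathcal D}_n)=\int_{\mathcal X} g\,\{I(g>0)-I(\hat f>0)\}\,dx .$$
Our arguments use only the law of $(X,Y)$. Taking $Y\in\{-1,1\}$ gives binary classification.

### 2.2 Outcome Weighted Learning with the Gaussian Kernel

Let $k(x,x')=\exp(-|x-x'|^2/h^2)$, with reproducing kernel Hilbert space $\mathcal H_k$, and let $\varphi(y,t)=(|y|-yt)^+$. The estimator in equation (3.1) of Zhao et al. (2012) is
$$\hat f=\operatorname*{argmin}_{f\in\mathcal H_k}\ \frac1n\sum_{i=1}^n\varphi(Y_i,f(X_i))+\lambda\|f\|_k^2 .\tag{2.1}$$
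We take deterministic tuning parameters with
$$h\asymp n^{-a},\qquad \lambda\asymp h^{d+b},\qquad 0<a<1/d,\quad b>0 .$$
Theorem 3.4 of that paper couples them through $b=qd$, where $q$ is the geometric noise exponent. For a regular boundary this gives $b=2$. We call the regularization *moderate* if $b<1$ and *light* if $b>1$.

## 3. THEORETICAL RESULTS

### 3.1 Notation and Assumptions

We assume the following throughout.

**(A1)** $p,\mu_+,\mu_-$ are bounded and bounded away from zero, and $g\in C^3(\mathcal X)$.

**(A2)** The decision boundary $S=\{g=0\}$ is nonempty and lies in the interior of $\mathcal X$, and $\nabla g\ne0$ on $S$.

**(A3)** For $x$ near $S$, $(X,Y)$ has a density $\bar p(x,y)$ with respect to $dx\times m(dy)$, with $m$ finite. This density and its first two $x$-derivatives are bounded and continuous in $x$, and $\sup_x\int(|\nabla_x\bar p|^2+|\nabla_x^2\bar p|^2)/\bar p\;dm<\infty$.

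For example, (A3) holds for a binary reward with smooth success probabilities in $(0,1)$ and smooth $p$.

For $s\in S$ let $\gamma(s)=|\nabla g(s)|$ and $\mathbf n(s)=\nabla g(s)/\gamma(s)$. Integrals over $S$ use surface measure. Set
$$\tau=(nh^d)^{-1/2},\qquad w_0=\begin{cases}h^2+\tau,&b\ne1,\\ h+\tau,&b=1.\end{cases}$$
A sequence is *negligible* if it is $O(n^{-K})$ for every $K$.

### 3.2 Location and Shape of the Estimated Boundary

Define
$$H(u)=\Big(\frac{\sin\pi u}{\pi}\Big)^2\Big\{\sum_{j\ne0}\frac{\operatorname{sgn}j}{(u-j)^2}+\frac2u\Big\}.$$
This is the odd part of Beurling's extremal function, studied by Vaaler (1985).

**Theorem 3.1.** *(i) For every $\eta>0$,*
$$\sup\big\{P(g(x)\hat f(x)\le0):\ x\in\mathcal X,\ |g(x)|\ge n^\eta w_0\big\}$$
*is negligible. Consequently $E\rho_n\le n^{o(1)}w_0^2$.*

*(ii) If $b>1$ and $a<1/(d+2)$, then for all $s\in S$ and $u\in\mathbb R$,*
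$$\hat f\Big(s+\frac{\pi h u}{\{\log(h^{d+1}/\lambda)\}^{1/2}}\,\mathbf n(s)\Big)\to H(u)\quad\text{in probability.}$$

For $b\neq1$ and $a=1/(d+4)$, part (i) gives the rate $n^{-4/(d+4)+o(1)}$. Zhao et al. (2012) report approximately $n^{-2/(d+2)}$ for this kind of boundary.

The difficult case is $b>1$. Near $S$, problem (2.1) then resembles a linear program over band-limited functions with values in $[-1,1]$. We show that the points where its solution touches $\pm1$ are just dense enough to determine a perturbation from its values and slopes there. This supplies the stability that the penalty does not.

### 3.3 Asymptotic Normality of the Regret

Let $a_*=2/(3d+7)$ if $d\ge2$ and $b\ne1$, and let $a_*=2/(3d+3)$ otherwise. The following is our main result.

**Theorem 3.2.** *For every $d\ge1$, $b>0$ and $a_*<a<1/d$,*
$$\frac{\rho_n-E\rho_n}{(\operatorname{Var}\rho_n)^{1/2}}\to N(0,1)\quad\text{in distribution.}\tag{3.1}$$
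*If in addition $w_0=O(\tau)$, then*
$$E\rho_n=n^{o(1)}\tau^2,\qquad \operatorname{Var}\rho_n=n^{o(1)}\,\frac{\tau^4h^d}{h+\tau}.\tag{3.2}$$

For $d\ge2$ we have $2/(3d+7)<1/(d+4)$. The theorem therefore covers the bandwidth that balances $h^2$ and $\tau$ for every $b\ne1$, including $b=2$. At that bandwidth the standard deviation of $\mathcal V(\hat{\mathcal D}_n)$ is $n^{-(d+7)/(2d+8)+o(1)}$, which is $o(n^{-1/2})$ in every dimension.

*Remark.* If $b\ge1$ and $a>2/(3d+3)$, then (3.1) also holds when $S$ reaches $\partial\mathcal X$, provided that $S$ avoids the faces $x_1=\pm1$ and $\partial_1g\ne0$ on $S$. This includes linear rules with one dominant covariate.

To prove Theorem 3.2, we approximate $\rho_n$ by a sum of locally dependent terms, each bounded through Theorem 3.1. A second-order information inequality, of the type due to Bhattacharyya (1946), shows that the standard deviation of the sum is much larger than any term.

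### 3.4 Explicit Limits with Moderate Regularization

For $s\in S$ let
$$\beta(s)=\frac{h^2}{4}\Delta g(s),\qquad v(s)=\frac{p(s)E(Y^2\mid X=s)}{n(2\pi h^2)^{d/2}},$$
where $\Delta$ is the Laplacian, and define
$$M_n=\int_S\frac{\beta^2+v}{2\gamma},\qquad \Sigma_n^2=(\pi h^2)^{(d-1)/2}\int_S\frac{2^{(d-1)/2}\beta^2v+v^2/2}{\gamma^2}.$$

**Theorem 3.3.** *Let $b<1$ and $a<1/(d+2)$.*

*(i) If $d\ge2$ and $\Delta g\not\equiv0$ on $S$, then (3.1) holds, $E\rho_n\sim M_n$ and $\operatorname{Var}\rho_n\sim\Sigma_n^2$.*

*(ii) If $d=1$ and $nh^5\to c_0\in[0,\infty)$, then in distribution*
$$nh\,\rho_n\to\sum_{s\in S}\frac{\{c_0^{1/2}g''(s)/4+\sigma(s)Z_s\}^2}{2|g'(s)|},$$
*where $\sigma^2(s)=p(s)E(Y^2\mid X=s)/\sqrt{2\pi}$ and the $Z_s$ are independent standard normal variables.*

Part (ii) shows that the threshold $a_*=1/3$ cannot be lowered when $d=1$. The proof identifies $\hat f$ near $S$ with a multiple of a kernel smoother. The subsequent calculation is in the tradition of Hall & Kang (2005) and Mason & Polonik (2009).

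## 4. SAMPLE SIZE CALCULATION

Assume $d\ge2$, $b<1$ and $\Delta g\not\equiv0$ on $S$. Then $M_n=C_Bh^4+C_V/(nh^d)$, where
$$C_B=\frac1{32}\int_S\frac{(\Delta g)^2}{\gamma},\qquad C_V=\frac1{2(2\pi)^{d/2}}\int_S\frac{p(s)E(Y^2\mid X=s)}{\gamma(s)}.$$
For a target regret $\varepsilon$, the equation $M_n=\varepsilon$ is solved with the fewest subjects by
$$h_\varepsilon=\Big\{\frac{d\,\varepsilon}{(d+4)C_B}\Big\}^{1/4},\qquad n_\varepsilon=\frac{(d+4)C_V}{4\,\varepsilon\,h_\varepsilon^{d}}.$$

**Theorem 4.1.** *Use $h=h_\varepsilon$ and $\lambda=h^{d+b}$. Let $n_0$ be the smallest $n\ge n_\varepsilon/2$ with $E\rho_n\le\varepsilon$. As $\varepsilon\to0$, we have $n_0\sim n_\varepsilon$. Moreover, if $z_{1-\alpha}$ is the standard normal quantile and*
$$n=\Big\lceil n_0\Big(1+\frac{d+4}{4}\,z_{1-\alpha}\frac{\Sigma_{n_\varepsilon}}{\varepsilon}\Big)\Big\rceil,\tag{4.1}$$
*then $P\{\mathcal V(\hat{\mathcal D}_n)\ge\mathcal V(\mathcal D^*)-\varepsilon\}\to1-\alpha$.*

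Thus $n_\varepsilon$ is the first-order sample size at every assurance level, and raising the assurance costs a fraction of order $\varepsilon^{(d-1)/8}$. This correction is small, so (4.1) requires $n_0$ itself, evaluated under the planning model, rather than its approximation $n_\varepsilon$.

## 5. DISCUSSION

The regret of OWL has a normal limit even under light regularization, where the estimator is strongly nonlinear near the decision boundary. Several cases remain open.

For $b\ge1$ we have not found the limit when $a\le a_*$. This includes the wide bandwidth $a\approx1/(2d+4)$, with $b=2$, that minimizes the bound of Zhao et al. (2012), although Theorem 3.1 applies there. For $b\ge1$ we do not have closed-form constants, so the sample size formula uses $b<1$. Finally, the dimension is fixed, there is no unpenalized intercept, and tuning by cross validation is not covered.

## References

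Azriel D, Rinott Y, Posch M. Optimal designs for the development of personalized treatment rules. 2021; arXiv:2102.07093.

Beurling A. *Collected Works*, Vol. 2. Birkhäuser; 1989.

Bhattacharyya A. On some analogues of the amount of information and their use in statistical estimation. Sankhyā. 1946; 8:1–14.

Boucheron S, Bousquet O, Lugosi G. Theory of classification: a survey of some recent advances. ESAIM Probab Stat. 2005; 9:323–375.

Combes JM, Thomas L. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Comm Math Phys. 1973; 34:251–270.

Hable R. Asymptotic normality of support vector machine variants and other regularized kernel methods. J Multivariate Anal. 2012; 106:92–117.

Hall P, Kang KH. Bandwidth choice for nonparametric classification. Ann Statist. 2005; 33:284–306.

Hamm T, Steinwart I. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. Ann Statist. 2021; 49:3153–3180.

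Janson S. Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. Ann Probab. 1988; 16:305–312.

Koo JY, Lee Y, Kim Y, Park C. A Bahadur representation of the linear support vector machine. J Mach Learn Res. 2008; 9:1343–1368.

Laber EB, Murphy SA. Adaptive confidence intervals for the test error in classification. J Am Stat Assoc. 2011; 106:904–913.

Laber EB, Zhao YQ, Regh T, et al. Using pilot data to size a two-arm randomized trial to find a nearly optimal personalized treatment strategy. Stat Med. 2016; 35:1245–1256.

Landau HJ. Necessary density conditions for sampling and interpolation of certain entire functions. Acta Math. 1967; 117:37–52.

Last G, Penrose MD. Poisson process Fock space representation, chaos expansion and covariance inequalities. Probab Theory Related Fields. 2011; 150:663–690.

Levin BYa. *Lectures on Entire Functions*. American Mathematical Society; 1996.

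Luedtke AR, van der Laan MJ. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. Ann Statist. 2016; 44:713–742.

Mason DM, Polonik W. Asymptotic normality of plug-in level set estimates. Ann Appl Probab. 2009; 19:1108–1142.

Steinwart I, Christmann A. *Support Vector Machines*. Springer; 2008.

Steinwart I, Scovel C. Fast rates for support vector machines using Gaussian kernels. Ann Statist. 2007; 35:575–607.

Vaaler JD. Some extremal functions in Fourier analysis. Bull Amer Math Soc. 1985; 12:183–216.

Wang Z. A general theory of outcome weighted learning for individualized treatment rules. 2026; arXiv:2603.10204.

Zhao Y, Zeng D, Rush AJ, Kosorok MR. Estimating individualized treatment rules using outcome weighted learning. J Am Stat Assoc. 2012; 107:1106–1118.

## APPENDIX A. PROOFS

Write
$$L=\log n,\qquad \ell=hL^{12},\qquad e_n=\exp(-L^7),\qquad S_t=\{x\in\mathcal X:|g(x)|\le t\}.$$
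Positive constants $c,C$ do not depend on $n$ or on the point considered, and $n$ is large. An event holds *with high probability* (w.h.p.) if its complement has negligible probability, uniformly in that point. By (A2), $|g(x)|\asymp\operatorname{dist}(x,S)$ and $S_t$ has volume $O(t)$.

We use Bernstein's inequality in the following form (Steinwart & Christmann 2008, Chapter 6). For i.i.d. Hilbert space valued variables with $\|\xi\|\le K$ and $E\|\xi\|^2\le\sigma^2$, w.h.p.
$$\|(\mathbb P_n-P)\xi\|\le C(L\sigma n^{-1/2}+L^2K/n).$$
The scalar version also holds for Poisson samples. It extends to suprema of kernel averages by using a grid of polynomial size.

The optimality conditions for (2.1) give
$$\hat f=\frac1{2n\lambda}\sum_i\alpha_iY_ik(X_i,\cdot),\qquad -\alpha_iY_i\in\partial\varphi(Y_i,\hat f(X_i)),$$
where $\alpha_i\in[0,1]$, and $\alpha_i=1$ if $\operatorname{sgn}(Y_i)\hat f(X_i)<1$. Let $f^0$ be the same sum with all $\alpha_i=1$. With $K_h(x)=(\pi h^2)^{-d/2}e^{-|x|^2/h^2}$,
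$$f^0=\frac{(\pi h^2)^{d/2}}{2\lambda}\,\hat g,\qquad \hat g(x)=\frac1n\sum_iY_iK_h(x-X_i).$$
The *fit to a subsample* is the minimizer of (2.1) with the other terms deleted and $n,\lambda$ unchanged.

### Preliminary Lemmas

The first lemma is a weighted energy estimate in the spirit of Combes & Thomas (1973). Write $k*\nu=\int k(\cdot,x)\,d\nu(x)$, and let $\|\nu\|$ be the total variation norm.

**Lemma A.1.** *Let $\nu,\zeta$ be finite signed measures, $u=k*(\nu+\zeta)$, $N=\|\nu\|+\|\zeta\|$ and $r\ge1$. Then*
$$u(x_0)^2\le C\Big\{(u\nu)^+(B(x_0,rh))+\iint k^2\,d\zeta\,d\zeta+N^2e^{-cr^{2/3}}\Big\},$$
*where $(u\nu)^+$ is the positive part of the measure $u\,d\nu$.*

*Proof.* Take $h=1$, $x_0=0$ and $t=r^{-4/3}$. For $z,\xi\in\mathbb R^d$ define
$$\phi_{z,\xi}(x)=e^{-|x-z|^2/2+i\xi\cdot x},\qquad W=\exp\Big(-\frac{3t|z|^2+|\xi|^2}{3+t}\Big),\qquad \Theta=\frac{2t\,z\cdot\xi}{3+t}.$$
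Gaussian integration in $\xi$ and then in $z$ gives
$$\iint We^{i\Theta}\phi_{z,\xi}(x)\overline{\phi_{z,\xi}(x')}\,d\xi\,dz=C_t\,\chi(x)k(x,x'),\tag{A.1}$$
where $\chi(x)=e^{-t|x|^2/(1+t)}$ and $C_t=\pi^d\{(3+t)/(1+t)\}^{d/2}$. Put $\Psi_\nu=\int\phi_{z,\xi}\,d\nu$ and $\mathcal I=\iint W|\Psi_{\nu+\zeta}|^2$.

Where $|\Theta|\le1$ we have $\cos\Theta\ge1/2$. Elsewhere $W\le e^{-\sqrt{3/t}}$, and $\iint W^{1/2}\le Ct^{-d/2}$. Integrating (A.1) against $\nu+\zeta$ in both variables therefore yields
$$\tfrac12\mathcal I-CN^2e^{-cr^{2/3}}\le C_t\int\chi u\,d\nu+C_t\int\chi u\,d\zeta .$$
The first integral is at most $(u\nu)^+(B(0,r))+N^2e^{-r^{2/3}/2}$. By (A.1) and Cauchy–Schwarz, the last term is at most $\mathcal I^{1/2}(\iint W|\Psi_\zeta|^2)^{1/2}$, and
$$\iint W|\Psi_\zeta|^2\le\iint e^{-|\xi|^2/7}|\Psi_\zeta|^2=C\iint k^2\,d\zeta\,d\zeta .$$
Thus $\mathcal I$ satisfies the asserted bound. Another Gaussian integration gives
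$$u(0)=C\iint e^{-3|z|^2-|\xi|^2/4-iz\cdot\xi}\,\Psi_{\nu+\zeta}\,d\xi\,dz .$$
Since $W\ge e^{-|z|^2-|\xi|^2/3}$, Cauchy–Schwarz gives $u(0)^2\le C\mathcal I$. ∎

Apply the lemma with $\zeta=0$ to the difference of two fits. Subgradients are monotone, so $u\,d\nu\le0$ on any ball where the two samples agree. Hence the fit $f$ to any subsample containing all observations in $B(x,\ell)$ satisfies
$$|f(x)-\hat f(x)|=o(e_n).\tag{A.2}$$

**Lemma A.2.** *For a small fixed $t>0$, the expected volume of $\{x\in S_t:|\hat f(x)|\le e_n\}$ is negligible.*

*Proof.* It suffices to treat a ball $B=B(x_0,hL^2)$ with $x_0\in S_t$. If $\sup_B|\hat f|<e^{-L^2}$, then $\alpha_i=1$ throughout $B$, and so $|f^0(x_0)|\le2e^{-L^2}$. This has negligible probability. Indeed, w.h.p. some observation lies in $\{h\le|X-x_0|\le2h,\ |Y|\ge c\}$. By (A3), the law of $Yk(X,x_0)$ restricted to this event has a bounded density. Condition on the other observations and sum over the index of this one.

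So w.h.p. $|\hat f(x_1)|\ge e^{-L^2}$ for some $x_1\in B$. For a unit vector $\mathbf u$, the function $\phi(z)=\hat f(x_1+z\mathbf u)/\hat f(x_1)$ is entire, with $|\phi(z)|\le n^Ce^{L^2+|\operatorname{Im}z|^2/h^2}$.

Cartan's estimate (Levin 1996, Lecture 11) states that if $\phi(0)=1$, then
$$\log|\phi(z)|\ge-\log(15e^3/\epsilon)\,\log\max_{|z'|\le2e\varrho}|\phi(z')|$$
for $|z|\le\varrho$, outside discs whose radii sum to at most $\epsilon\varrho$. Take $\varrho=2hL^2$ and $\epsilon=e^{-L^2}$. On each ray of length $\varrho$ from $x_1$ we get $|\hat f|\ge e^{-CL^6}>e_n$, outside a set of length at most $2\epsilon\varrho$. Integrate in polar coordinates. ∎

**Lemma A.3.** *There is $C_0>12$ such that $g(x)\hat f(x)>0$ w.h.p. whenever $|g(x)|\ge L^{C_0}(h+\tau)$.*

*Proof.* By symmetry assume $g_0=g(x)>0$.

*Step 1: $g_0\ge L^{C_1}(h+\tau+h^b)$, with $C_1$ large.* Let $Q\subset\mathcal X$ be a cube of side $2\ell$ containing $B(x,\ell)\cap\mathcal X$. Then $g\ge g_0/2$ on $Q$. Let $f$ be the fit to the observations in $Q$. Expanding the exponential in $k$ to order $\lceil L^{25}\rceil$ gives a polynomial $U$ of degree $O(L^{25})$ with $|f-1-U|\le e_n$ on $Q$.

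Put $\theta=1-\mu_-/\mu_+\in(0,1)$ on $Q$, and
$$\psi_1=\theta(X)Y^+-Y,\qquad \psi_2=\min\{\theta(X),1-\theta(X)\}\,Y^+ .$$
Then $E(\psi_1\mid X)=0$ and $pE(\psi_2\mid X)=\min(g,p\mu_-)\ge cg_0$. For all real $t$,
$$\varphi(Y,1+t)-\varphi(Y,1)\ge-Yt+Y^+t^+\ge\psi_1t+\psi_2|t|.$$
Expand in tensor Legendre polynomials and apply Bernstein's inequality to each basis element. W.h.p., all polynomials $V$ of degree $O(L^{25})$ satisfy
$$|(\mathbb P_n-P)\psi_jVI_Q|\le L^C\tau|Q|\,\|V\|_\infty,\qquad \int_QV^2\ge L^{-C}|Q|\,\|V\|_\infty^2,$$
with supremum norms over $Q$. Since $|U|\ge U^2/\|U\|_\infty$, it follows that
$$\mathbb P_nI_Q\{\varphi(Y,1+U)-\varphi(Y,1)\}\ge|Q|\,\|U\|_\infty(L^{-C}g_0-L^C\tau).$$
Now compare $f$ with the convolution of $K_h$ and the indicator of the doubled cube. That function is within $e_n$ of 1 on $Q$ and has squared norm at most $L^C$. The left side is therefore at most $L^C\lambda$. Hence $\|U\|_\infty\le L^Ch^b/g_0\le1/2$ for large $C_1$, and (A.2) gives $\hat f(x)>0$.

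*Step 2: the remaining points.* If $C_0>C_1+1$, such points exist only when $b<1$, and they satisfy $g_0\le2L^{C_1}h^b$. Thus $B=B(x,\ell)$ is close to $S$ and interior to $\mathcal X$. Put
$$\kappa_0=\frac{(\pi h^2)^{d/2}g_0}{2\lambda}\le CL^{C_1},\qquad \kappa=\min(1,\kappa_0),\qquad g_1=g_0\kappa/\kappa_0 .$$
Choose $\alpha\in(0,1]$ with $p(x)\{\alpha\mu_+(x)-\mu_-(x)\}=g_1$, and let $Y'=\alpha Y^+-Y^-$. Since $\alpha=1$ when $\kappa<1$, we have $-Y'\in\partial\varphi(Y,\kappa)$. Apply Lemma A.1 with
$$u=\hat f-k*\frac{g_1I_{B(x,2\ell)}\,dx}{2\lambda},\qquad \zeta=\frac1{2\lambda}\Big(\frac1n\sum_{X_i\in B}Y_i'\delta_{X_i}-g_1I_B\,dx\Big).$$
On $B$, the remaining measure $\nu$ has atoms $(\alpha_iY_i-Y_i')/(2n\lambda)$, and $u=\hat f-\kappa+O(e^{-cL^{24}})$. Monotonicity gives $(u\nu)^+(B)\le e_n^2$.

The functions $p\mu_\pm$ are Lipschitz near $S$. Bernstein's inequality in the Hilbert space of the kernel $k^2$ then gives, w.h.p.,
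$$\Big(\iint k^2\,d\zeta\,d\zeta\Big)^{1/2}\le L^{C_2}(h+\tau)/h^b\le CL^{C_1+C_2-C_0}\kappa,$$
with $C_2$ independent of $C_0$. Taking $C_0=C_1+C_2+2$ yields $\hat f(x)\ge\kappa/2$. ∎

We next study the one-dimensional problem that governs light regularization. Let $r=L^{C_0+1}$, let $n^{-C}\le\Lambda\le n^{-c}$, and set $\Omega=2\{\log(1/\Lambda)\}^{1/2}\asymp L^{1/2}$. Let $\omega$ be the triangular wave with $\omega(t)=t$ on $[-r,r]$ and $\omega(t+2r)=-\omega(t)$. For $4r$-periodic $V=\sum_\xi V_\xi e^{i\xi t}$ put
$$[V]^2=4r\pi^{-d/2}\sum_\xi e^{\xi^2/4}|V_\xi|^2,$$
with inner product $[\cdot,\cdot]$. Integrals of periodic functions are over one period.

Let $F_0$ minimize $-\int\omega F+\Lambda[F]^2$ subject to $|F|\le1$. By uniqueness, $F_0$ is odd and $F_0(t+2r)=-F_0(t)$. Since $F=0$ is strictly feasible, there is a multiplier measure $\nu_0$ with
$$F_0\,d\nu_0=d|\nu_0|,\qquad 2\Lambda[F_0,V]=\int V\,(\omega\,dt-d\nu_0)\quad\text{for all }V.\tag{A.3}$$
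Taking $V=F_0$ gives $\Lambda[F_0]^2+\|\nu_0\|\le L^C$.

**Lemma A.4.** *(i) $F_0(2\pi u/\Omega)\to H(u)$ locally uniformly, and $F_0(t)\ge c\min(1,t)$ on $[0,r]$.*

*(ii) For every $\eta>0$, all large $n$ and all real $V$,*
$$\int V^2\,dt\le n^\eta\Big\{\int(V^2+V'^2)\,d|\nu_0|+\Lambda[V]^2\Big\}.$$

*Proof of (i).* The function $H$ is odd, has spectrum in $[-2\pi,2\pi]$ (Vaaler 1985), and satisfies $H'(0)=2$. For $u>0$,
$$1-H(u)=\Big(\frac{\sin\pi u}\pi\Big)^2\sum_{j\ge0}\Big(\frac1{u+j}-\frac1{u+j+1}\Big)^2 .$$
So $0<H\le1$ on $(0,\infty)$, and both $\mathcal E=\operatorname{sgn}-H$ and $H'$ are $O(|u|^{-3})$.

For $\theta<1$ consider the competitor
$$\operatorname{sgn}\omega(t)-\sum_j(-1)^j\,\mathcal E\big(\theta\Omega(t-2rj)/2\pi\big).$$
Its derivative is a periodization of a rescaled $H'$, so its frequencies are at most $\theta\Omega$. Its penalty is therefore at most $L^C\Lambda^{1-\theta^2}$. It becomes feasible after division by $1+C(\Omega r)^{-3}$, at a cost of $o(\Omega^{-2})$. Put $H_n(u)=F_0(2\pi u/\Omega)$. Comparing objectives and letting $\theta\uparrow1$ gives
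$$\limsup_n\int_{|u|\le\Omega r/2\pi}u\{\operatorname{sgn}u-H_n(u)\}\,du\le\int u\,\mathcal E(u)\,du.\tag{A.4}$$

Since $\Lambda[F_0]^2\le L^C$, the part of $F_0$ at frequencies above $\theta\Omega$ is $O(n^{-c})$ in $C^2$ for each $\theta>1$. By Bernstein's inequality for trigonometric polynomials, $H_n$ is bounded in $C^2$. Let $\tilde H$ be a subsequential local $C^1$ limit. It is odd, is bounded by 1, and has spectrum in $[-2\pi,2\pi]$.

By (A.4) and Fatou's lemma, $\phi(u)=u\{H(u)-\tilde H(u)\}$ is integrable and $\int\phi\le0$. Poisson summation gives $\int\phi=\sum_j\phi(j)$, and each $\phi(j)=|j|-j\tilde H(j)$ is nonnegative. So $\tilde H(j)=\operatorname{sgn}j$, which forces $\tilde H'(j)=0$ for $j\ne0$. Thus $\phi$ and $\phi'$ vanish at all integers. By Poisson summation again, for $0\le\xi\le2\pi$,
$$\hat\phi(\xi)+\hat\phi(\xi-2\pi)=0=\xi\hat\phi(\xi)+(\xi-2\pi)\hat\phi(\xi-2\pi).$$
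Hence $\phi=0$ and $\tilde H=H$.

Local $C^1$ convergence gives $H_n(u)\ge c\min(1,u)$ on any fixed interval $[0,u_0]$. If $H_n(u)\le1/2$ somewhere in $[u_0,\Omega r/2\pi]$, the integral in (A.4) is at least $cu_0$. This is impossible for large $u_0$, which proves (i).

*Proof of (ii).* We use Beurling's (1989) method of weak limits and a dimension count of Landau's (1967) type. Fix $\theta<1$. The part of $V$ at frequencies above $\theta\Omega$ has squared $C^1$ norm at most $L^C\Lambda^{\theta^2}[V]^2$. As $\theta$ may be arbitrarily close to 1, it suffices to prove
$$\|V\|_\infty^2\le L^2\int(V^2+V'^2)\,d|\nu_0|$$
for $V$ with frequencies at most $\theta\Omega$. Suppose this fails along a subsequence, for $V_n$ with $\|V_n\|_\infty=|V_n(t_n)|=1$.

Let $\psi(t)=r\sin(\pi t/2r)$, which is comparable to $\omega$. By (i) and (A.3), $\psi\,d\nu_0\ge0$. Put $m_n=|\omega(t_n)|+1/\Omega$, and let $\mu_n$ be the image of the periodic measure $\Omega m_n^{-2}\psi\,d\nu_0$ under $u=\Omega(t-t_n)$. The functions
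$$\varpi_n(u)=m_n^{-2}(\psi\omega)(t_n+u/\Omega)\le C(1+u^2)$$
converge along a subsequence to a function $\varpi$, which is either a positive constant or $c(u-u_1)^2$.

For any $\theta'<1$ and any periodic $U$ with frequencies at most $\theta'\Omega$, (A.3) gives
$$\Big|\int U(\omega\,dt-d\nu_0)\Big|\le L^C\Lambda^{(1-\theta'^2)/2}\|U\|_\infty .$$
Let $\phi$ be a Schwartz function whose spectrum is a compact subset of $(-1,1)$. Apply the bound to $\psi$ times the periodization of $\phi(\Omega(t-t_n))$. It follows that $\int\phi\,d\mu_n-\int\phi\varpi_n\to0$, uniformly over translates of $\phi$. Nonnegative choices of $\phi$ give $\mu_n[j,j+1]\le C(1+j^2)$. Along a further subsequence, $\mu_n$ thus converges vaguely to a measure $\mu\ge0$ of polynomial growth, with
$$\int\phi\,d\mu=\int\phi\,\varpi\,du\quad\text{for all such }\phi.\tag{A.5}$$

We may also assume that $V_n(t_n+u/\Omega)$ converges to an entire function $V$ with $|V(0)|=1$ and $|V(z)|\le e^{\theta|\operatorname{Im}z|}$. On compact sets, $\mu_n$ is at most $C\Omega^2=O(L)$ times the image of $|\nu_0|$. Hence $V=V'=0$ on the support of $\mu$.

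Let $n_V(\varrho)$ count the zeros of $V$ in $|z|\le\varrho$. Jensen's formula gives $\int_0^\varrho n_V(t)\,dt/t\le2\theta\varrho/\pi$. Fix $\theta_1\in(\theta,1)$. Each support point is a multiple zero, so for arbitrarily large $\varrho$ the support has at most $\theta_1\varrho/\pi$ points in $[-\varrho,\varrho]$.

Choose $\sigma<1/2$ and $\theta_2<1$ with $2\sigma\theta_2>\theta_1$. Let $\phi_0(u)$ be $\sin(\sigma u)/(\sigma u)$ times a real Schwartz function equal to 1 at zero, chosen so that $\phi_0$ has spectrum inside $(-1/2,1/2)$. Consider
$$\phi(u)=\sum_{|j\pi/\sigma|\le\theta_2\varrho}c_j\,\phi_0(u-j\pi/\sigma).$$
There are more coefficients than support points in $[-\varrho,\varrho]$. We can therefore make $\phi$ vanish at those points, with $\max|c_j|=1$. Rapid decay gives $\int\phi^2d\mu\to0$ as $\varrho\to\infty$. But $\phi(j\pi/\sigma)=c_j$ and $|\phi'|\le C$, so $\int\phi^2\varpi\ge c$. This contradicts (A.5). ∎

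In the last lemma, a tilde refers to a sample whose size is Poisson with mean $n$.

**Lemma A.5.** *Let $T$ be a uniformly bounded symmetric function of the observations with $X_i\in U$, where $P(X\in U)\to0$. Suppose $E|\rho_n-T|$ is negligible. Under Poisson sampling, suppose that $T$ has standard deviation $\tilde s\ge n^{-C}$, and is a constant plus a sum of at most $n^C$ terms. Suppose these terms are bounded by $n^{-c}\tilde s$ and have a dependency graph of bounded degree. Then (3.1) holds, $E\rho_n=\tilde ET+o(\tilde s)$ and $\operatorname{Var}\rho_n\sim\tilde s^2$.*

*Proof.* Janson (1988) shows that a sum of $N$ terms bounded by $K$, with a dependency graph of bounded degree, has $j$th cumulant $O(NK^j)$. He also shows that standardized variables whose cumulants of all sufficiently high orders tend to zero converge to $N(0,1)$, with all moments. This applies to $(T-\tilde ET)/\tilde s$ under Poisson sampling.

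The fixed sample is the Poisson sample conditioned on its size. The likelihood ratio of the two laws of the observations in $U$ is therefore at most $\max_jP(N'=j)/P(N=n)$, where $N'$ and $N$ are Poisson with means $nP(X\notin U)$ and $n$. This is $1+o(1)$ by Stirling's formula. The ratio has mean one, so it tends to one in $L^2$. The limit law and the first two moments thus transfer to the fixed sample, and then to $\rho_n$. ∎

### Proof of Theorem 3.1

By Lemma A.3 we may assume $b\ne1$, $a<1/(d+2)$ and $\operatorname{dist}(x,S)\le rh/2$. Then $\epsilon=h+\tau/h\le n^{-c}$.

*The case $b<1$.* Near $S$ we have $E\hat g=g+h^2\Delta g/4+O(h^3)$, and w.h.p. $|\hat g-E\hat g|\le L^2\tau$ uniformly. So w.h.p. $|f^0|\le L^Ch^{1-b}<1$ within distance $2rh$ of $S$. If $\alpha_i<1$ for an observation in this region, then $Y_i(\hat f-f^0)(X_i)\ge0$. Lemma A.1 with $u=\hat f-f^0$ and $\zeta=0$ gives, w.h.p.,
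$$|\hat f-f^0|=o(e_n)\quad\text{within distance }rh\text{ of }S.\tag{A.6}$$
Part (i) follows from $|\hat g-g|\le Ch^2+L^2\tau$.

*The case $b>1$, Step 1: a periodic problem.* Let $s\in S$ be nearest to $x$. Use orthogonal coordinates $z=(t,z')$ centered at $s$, in units of $h$, with $t$ along $\mathbf n(s)$. Let $Z_i$ be the coordinates of $X_i$, and put $Q=[-r,r]^d$, $\gamma=\gamma(s)$ and $\Lambda=\lambda/(\gamma h^{d+1})\asymp h^{b-1}$.

On the torus $\mathbb T=(\mathbb R/4r\mathbb Z)^d$, the periodized kernel has norm $\|F\|_{\mathbb T}^2=(4r)^d\pi^{-d/2}\sum e^{|\xi|^2/4}|F_\xi|^2$. Let $\tilde F$ minimize
$$J(F)=\sum_{Z_i\in Q}\frac{\varphi(Y_i,F(Z_i))-|Y_i|}{n\gamma h^{d+1}}+\int_{\mathbb T\setminus Q}\Big\{-\omega(t)F+\frac{(|F|-1)^+}{h}\Big\}dz+\Lambda\|F\|_{\mathbb T}^2 .$$
Then $\tilde F=k*\tilde\nu$ for a periodic measure of mass at most $n^C$ per period. On $Q$ this measure satisfies the same optimality conditions as the coefficients of $\hat f$. Restricting it to $[-2r,2r]^d$ changes $\tilde F$ on $Q$ by at most $n^Ce^{-cr^2}$. Lemma A.1 therefore gives $|\hat f-\tilde F|=o(e_n)$ for $|z|\le r/2$.

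*Step 2: removing the noise.* Since $\varphi(y,t)=|y|-yt+(yt-|y|)^+$, we can write
$$J(F)=J_0(F)-\int F\,d\zeta+\mathcal O(F),$$
where
$$J_0(F)=-\int_{\mathbb T}\omega F+\Lambda\|F\|_{\mathbb T}^2,\qquad \zeta=\sum_{Z_i\in Q}\frac{Y_i\delta_{Z_i}}{n\gamma h^{d+1}}-tI_Q\,dz .$$
The term $\mathcal O(F)\ge0$ collects the positive parts, and it vanishes when $|F|\le1$.

Regard $F_0$ as a function on $\mathbb T$. Put $G=(\tilde F-F_0)/\max(1,\|\tilde F-F_0\|_\infty)$ and $F=F_0+G$. By convexity, $J(F)\le J(F_0)$. Both $F$ and $G$ have norm at most $n^C$, so they are within $e^{-cL^2}$ in $C^2$ of trigonometric polynomials with frequencies $|\xi|\le L$. These polynomials form a space of dimension at most $L^C$. In particular, $\|G\|_\infty\le L^C\|G\|_2+h^2$ and $|\partial_t^2F|\le CL^2$.

On $Q$ we have $g=\gamma ht+O(h^2r^2)$. Bernstein's inequality for each Fourier coefficient of $\zeta$ gives, w.h.p.,
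$$\Big|\int G\,d\zeta\Big|\le L^C\epsilon\|G\|_2+h^2 .$$
The relative Vapnik–Chervonenkis inequality (Boucheron et al. 2005, Theorem 5.1) implies that w.h.p. $\mathbb P_n(E)\ge P(E)/2-L^{C'}/n$ for all $E$ in a class of VC dimension at most $L^C$. Apply it to the sets $\{Z\in Q,\ \pm U(Z)>1+u,\ \pm Y>c\}$, with $U$ in the polynomial space, and integrate over $u\ge0$. By (A1),
$$\mathcal O(F)\ge\frac ch\int_{\mathbb T}(|F|-1)^+-L^C\frac{\tau^2}{h}\|G\|_\infty-h^2 .$$
By (A.3), $J_0(F)-J_0(F_0)=-\iint G\,d\nu_0\,dz'+\Lambda\|G\|_{\mathbb T}^2$. Combining these facts,
$$-\iint G\,d\nu_0\,dz'+\frac ch\int_{\mathbb T}(|F|-1)^++\Lambda\|G\|_{\mathbb T}^2\le L^C(\epsilon\|G\|_2+h^2).\tag{A.7}$$

*Step 3: stability.* Fix $z'$ and let $o=\max_t(|F|-1)^+\le1$. The bound on $\partial_t^2F$ gives $\int(|F|-1)^+dt\ge c\,o^{3/2}/L$.

On the support of $\nu_0$ we have $F_0=\pm1$ and $F_0'=0$. There set $u=o-F_0G$, which is the value of the nonnegative function $1+o\mp F$. A nonnegative function $\psi$ satisfies $\psi'^2\le2\|\psi''\|_\infty\psi$. Hence $(\partial_tG)^2\le CL^2u$ on the support, and also $G^2\le|G|\le u+o$. Furthermore,
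$$-\int G\,d\nu_0+\frac{c\,o^{3/2}}{hL}=\int(u+o)\,d|\nu_0|-2o\|\nu_0\|+\frac{c\,o^{3/2}}{hL}\ge\int(u+o)\,d|\nu_0|-L^Ch^2 .$$
Integrate over $z'$, and use (A.7) and $\|G\|_{\mathbb T}^2\ge\int[G(\cdot,z')]^2dz'$. This gives
$$\int\Big\{\int\big(G^2+(\partial_tG)^2\big)\,d|\nu_0|+\Lambda[G(\cdot,z')]^2\Big\}dz'\le L^C(\epsilon\|G\|_2+h^2).$$
Lemma A.4(ii) now yields $\|G\|_2\le n^{2\eta}\epsilon$, and so $\|G\|_\infty\le n^{3\eta}\epsilon$. For small $\eta$ this is less than 1, so $G=\tilde F-F_0$. Thus w.h.p.
$$|\hat f-F_0|\le2n^{3\eta}\epsilon\quad\text{for }|z|\le r/2 .$$
By Lemma A.4(i), the sign of $\hat f(x)$ is correct when $|g(x)|\ge n^{4\eta}h\epsilon=n^{4\eta}w_0$. Since $\eta$ is arbitrary, (i) follows. The same display and Lemma A.4(i) give (ii). ∎

### Proof of Theorem 3.2

*Step 1: a local statistic.* Fix a small $\eta>0$ and let $w=n^\eta w_0$. Let $\chi=\chi_0(g/w)$, where $\chi_0$ is a smooth cutoff with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Let $I_x$ indicate that the fit to the observations in $B(x,\ell)$ is positive at $x$. Define
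$$T=\int\chi g\,\{I(g>0)-I_x\}\,dx .$$
By Theorem 3.1, (A.2) and Lemma A.2, $E|\rho_n-T|$ is negligible. The statistic $T$ depends only on observations in the $\ell$-neighborhood $U$ of $S_{2w}$, which has volume $O(w+\ell)$.

Split the integral over cubes of side comparable to $\ell$. There are $O((w+\ell)/\ell^d)$ nonzero terms, and under Poisson sampling they have a dependency graph of bounded degree. Each is at most
$$K=Cw\min(w,\ell)\,\ell^{d-1}\le n^{3\eta}\,\frac{w_0^2h^d}{h+\tau}.\tag{A.8}$$

*Step 2: a lower bound on the variance.* Let $\Pi(x)=\tilde P(I_x=1)$. For a potential observation $z$, let $D_z$ be the change in a statistic when $z$ is added to the sample. The indicator $I_x$ is the same function, for every $x$, of the centered configuration $\{(X_i-x,Y_i):|X_i-x|\le\ell\}$. This configuration is Poisson with intensity $n\bar p(x+\cdot,\cdot)$. By (A3) we may differentiate the series for its expectation term by term, which gives
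$$\partial_1\Pi(x)=n\int\tilde E(D_zI_x)\,\partial_1\bar p(z)\,dz,\tag{A.9}$$
$$\partial_1^2\Pi(x)=n\int\tilde E(D_zI_x)\,\partial_1^2\bar p(z)\,dz+n^2\iint\tilde E(D_zD_{z'}I_x)\,\partial_1\bar p(z)\,\partial_1\bar p(z')\,dz\,dz'.$$
Here $dz$ denotes Lebesgue measure times $m$. Multiply the second identity by $-\chi g$, integrate in $x$, and integrate by parts twice:
$$-\int\partial_1^2(\chi g)\,\Pi=n\int\tilde E(D_zT)\,\partial_1^2\bar p+n^2\iint\tilde E(D_zD_{z'}T)\,\partial_1\bar p\,\partial_1\bar p .\tag{A.10}$$

We first evaluate the left side. The function $\partial_1^2(\chi g)$ is $O(1)$ on $S_w$ and $O(1/w)$ on $S_{2w}\setminus S_w$. On the latter set, $\int|\Pi-I(g>0)|=o(w)$. This follows from Theorem 3.1, (A.2), Lemma A.2 and the likelihood ratio bound in Lemma A.5. By the divergence theorem, the left side of (A.10) is therefore
$$-\int_{g>0}\partial_1^2(\chi g)+o(1)=\int_S\frac{(\partial_1g)^2}{\gamma}+o(1).$$
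The limit is positive, because $\partial_1g\ne0$ at a point of $S$ where $x_1$ is largest.

For the right side, the Fock space identity (Last & Penrose 2011, Theorem 1.1) implies
$$\tilde s^2\ge n\int(\tilde ED_zT)^2\,\bar p+\frac{n^2}2\iint(\tilde ED_zD_{z'}T)^2\,\bar p\,\bar p .$$
Now $D_zT=0$ unless the covariate of $z$ lies in $U$. Also $D_zD_{z'}T=0$ unless both covariates lie in $U$ and are within $2\ell$ of each other. By Cauchy–Schwarz, (A3) and $n\ell^d\ge1$, the right side of (A.10) is at most $C\tilde s\{n^2(w+\ell)\ell^d\}^{1/2}$. Consequently
$$\tilde s^2\ge\frac{c}{n^2(w+\ell)\ell^d}\ge n^{-2\eta}\,\frac{\tau^4h^d}{h+\tau}.\tag{A.11}$$

*Step 3: normality.* By (A.8) and (A.11),
$$K^2/\tilde s^2\le n^{8\eta}\,(w_0/\tau)^4\,\frac{h^d}{h+\tau}.$$
Apart from $n^{8\eta}$, the right side has the following order:

- $n^{1/2}h^{3d/2}$ if $a\ge1/(d+2)$;
- $h^{d-1}+n^2h^{3d+7}$ if $a<1/(d+2)$ and $b\ne1$;
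- $n^2h^{3d+3}$ if $a<1/(d+2)$ and $b=1$.

When $a>a_*$, the last two cases occur only for $d\ge2$, and each expression is a negative power of $n$. For small $\eta$, Lemma A.5 gives (3.1).

*Step 4: the orders in (3.2).* Let $w_0=O(\tau)$. The variance statement follows from (A.11) and $\tilde s^2\le CK^2(w+\ell)/\ell^d$. The upper bound on the mean is in Theorem 3.1.

For the lower bound, (A.9) and the Fock space inequality for $I_x$ give $|\partial_1\Pi|\le C(n\ell^d)^{1/2}$. Take a line parallel to the first axis through a patch of $S$ on which $|\partial_1g|\ge c$. At the crossing point, either $\Pi\ge1/2$ or $\Pi\le1/2$. On one side of $S$, the error probability of $I_x$ is therefore at least $1/4$ along a segment of length $c(n\ell^d)^{-1/2}$. Passing to the fixed sample changes this probability by $o(1)$. Integrating $|g|$ over these segments gives $E\rho_n\ge c/(n\ell^d)$.

*Proof of the Remark.* Take $w_0=h+\tau$ and use Lemma A.3 in place of Theorem 3.1. For $b\ge1$ only its Step 1 is needed. That step and Lemma A.2 hold up to $\partial\mathcal X$. Steps 1–3 above translate and integrate by parts only along the first axis, which is parallel to every face that $S$ meets. They therefore apply unchanged. ∎

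### Proof of Theorem 3.3

For $s\in S$ and $|t|\le rh$ put $g_s(t)=g(s+t\mathbf n)$ and
$$\hat g_s(t)=\frac1n\sum_{|X_i-s|\le2rh}Y_iK_h(s+t\mathbf n-X_i),\qquad \Phi_s(t)=\int_0^tg_s(t')\,\mathrm{Jac}_s(t')\,dt'.$$
Here $\mathrm{Jac}_s(t)=1+O(t)$ is the Jacobian of normal coordinates, a polynomial in $t$ with bounded coefficients.

*Step 1: an expansion.* Let $\delta=L^3(h^2+\tau)\le n^{-c}h$. Call $\phi$ *regular* if $h^j|(\phi-g_s)^{(j)}|\le\delta$ on $[-rh,rh]$ for $j=0,1,2$. The regular functions form a convex set. Each has $\phi'=\gamma+O(n^{-c})$, $|\phi''|\le C/h$, and a unique zero $t_\phi=O(\delta)$.

Let $\phi$ and $\phi+D$ be regular, and put $\|D\|_*=\sup(|D|+h|D'|)$. The zero $t(\theta)$ of $\phi_\theta=\phi+\theta D$ satisfies
$$\dot t=-D/\phi_\theta',\qquad \ddot t=-(2D'\dot t+\phi_\theta''\dot t^2)/\phi_\theta'=O(\|D\|_*^2/h).$$
At these zeros, $\Phi_s'=O(\delta)$ and $\Phi_s''=\gamma+O(\delta)$. Taylor's formula in $\theta$ gives
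$$\Phi_s(t_{\phi+D})-\Phi_s(t_\phi)=-\frac{\Phi_s'(t_\phi)}{\phi'(t_\phi)}D(t_\phi)+\frac{D(0)^2}{2\gamma}+O(n^{-c}\|D\|_*^2).\tag{A.12}$$

Let $\mathcal G_s$ be the event that $h^j|(\hat g_s-E\hat g_s)^{(j)}|\le L^2\tau$ on $[-rh,rh]$ for $j=0,1,2$. It holds w.h.p. under both sampling schemes, and on it $\hat g_s$ is regular. Define $\Xi_s=\Phi_s(t_{\hat g_s})$ on $\mathcal G_s$, and $\Xi_s=\Phi_s(t_{E\hat g_s})$ otherwise. Put $T=\int_S\Xi_s$. By Lemmas A.2 and A.3 and by (A.6), $E|\rho_n-T|$ is negligible.

The zero of $E\hat g_s$ is $-\beta/\gamma+O(h^3)$. Write $N_s=\hat g_s(0)-E\hat g_s(0)$ and $\kappa_n=h^2\tau+\tau^2$. Then (A.12) gives
$$\Xi_s=c_s+I(\mathcal G_s)\frac{2\beta N_s+N_s^2}{2\gamma}+O(n^{-c}\kappa_n),\tag{A.13}$$
with deterministic $c_s=\beta^2/(2\gamma)+O(h^5)$.

*Step 2: moments.* Under Poisson sampling, a joint cumulant of order $j$ of the $N_s$ equals $n^{1-j}$ times the expectation of $Y^j$ and the product of the corresponding truncated kernels. If it involves both $s$ and $s'$, it is therefore
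$$O\big(\tau^{2j-2}e^{-|s-s'|^2/(2h^2)}\big).$$
For $|s-s'|=O(h)$, the covariance is $\Gamma=v(s)e^{-|s-s'|^2/(2h^2)}\{1+o(1)\}$. With $\beta'=\beta(s')$,
$$\widetilde{\operatorname{Cov}}(2\beta N_s+N_s^2,\ 2\beta'N_{s'}+N_{s'}^2)=4\beta\beta'\Gamma+2\Gamma^2+o(\kappa_n^2)\,e^{-|s-s'|^2/(2h^2)}.$$
Divide by $4\gamma(s)\gamma(s')$ and integrate over $S\times S$, using tangent coordinates and dominated convergence. The result is $\Sigma_n^2+o(h^{d-1}\kappa_n^2)$.

The indicator in (A.13) has a negligible effect on these moments. The remainders in (A.13) are independent at distances above $4rh$, so their integral has variance $o(h^{d-1}\kappa_n^2)$. Under the assumptions of (i), $\Sigma_n^2\asymp h^{d-1}\kappa_n^2$. Hence $\tilde s\sim\Sigma_n=o(M_n)$ and $\tilde ET\sim M_n$.

*Step 3: the limits.* Split $S$ by cubes of side $rh$. By (A.13), the integral of $\Xi_s-c_s$ over each piece is at most $L^Ch^{d-1}\kappa_n$ in absolute value. For $d\ge2$ this is at most $n^{-c}\tilde s$, and Lemma A.5 proves (i).

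For $d=1$ the set $S$ is finite, and the variables $(nh)^{1/2}N_s$ converge jointly to $\sigma(s)Z_s$ by Lindeberg's theorem. Then (A.13) proves (ii). ∎

### Proof of Theorem 4.1

Theorem 3.3 applies along every sequence $n\asymp n_\varepsilon$, so $n_0\sim n_\varepsilon$. We claim that for $n<n'$, both of order $n_\varepsilon$ and with the same $h$,
$$E\rho_n-E\rho_{n'}=\frac{C_V}{h^d}\Big(\frac1n-\frac1{n'}\Big)\{1+o(1)\}.\tag{A.14}$$
Let $\phi$ be $\hat g_s$ computed from $n'$ observations, and let $\phi+D$ be $\hat g_s$ computed from the first $n$ of them. Both are regular w.h.p. Given the unordered sample of size $n'$, $D$ has mean zero. The linear term of (A.12) therefore has negligible expectation on the event that both are regular.

Next, $ED(0)^2$ equals $1/n-1/n'$ times the variance of one summand of $\hat g_s(0)$. The corresponding formulas for $D$, $D'$ and $D''$ along the segment, with the one-dimensional Sobolev inequality, give
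$$E\|D\|_*^2\le L^Ch^{-d}(1/n-1/n').$$
Take expectations in (A.12) and integrate over $S$. Negligible errors are $o(n^{-2})$, so (A.14) follows.

By (A.14) and the minimality of $n_0$, $E\rho_{n_0}=\varepsilon+O(\varepsilon/n_0)$. Also $\Sigma_{n_\varepsilon}/\varepsilon\asymp h^{(d-1)/2}$, which tends to zero and is much larger than $1/n_0$. Since $C_V/(n_0h^d)\sim4\varepsilon/(d+4)$, applying (A.14) to the sample size (4.1) gives
$$E\rho_n=\varepsilon-z_{1-\alpha}\Sigma_{n_\varepsilon}+o(\Sigma_{n_\varepsilon}).$$
Theorem 3.3(i) now yields $P(\rho_n\le\varepsilon)\to1-\alpha$. ∎
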